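# Commutation graphs: from two variable Term Modal Logic to a trichotomy for partially commuting modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two variable fragment of term modal logic (TML) is decidable, while that of first order modal logic is not. Over constant domains, the operators of the former commute along a path, and those of the latter along a triangle. We ask which patterns of commutation a decidable logic can afford. Given a finite graph whose vertices are K and S5 modalities, consider the frames in which every clique acts as a product. We show that their logic is decidable, and is finitely axiomatizable, exactly when the graph has no triangle. The complexity is determined by the graph in which each K vertex is doubled. If this graph has a cycle but no triangle, satisfiability is Tower-complete and global consequence is undecidable. If it is a forest with at least one edge, satisfiability is NEXPTIME-complete and global consequence is decidable. We also give complete two variable calculi for two variable TML without equality and constants.

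## 1 Introduction

There are two standard ways of combining modal operators [6]. In a *fusion* no commutation is assumed. In a *product* all the operators commute. Fusions of K and S5 are decidable, but their products are undecidable from dimension three onwards. Since a quantifier is an S5 modality, this is a basic obstacle for first order modal logic (FOML), whose two variable fragment is already undecidable [13].

Term modal logic, due to Fitting, Thalmann and Voronkov [5], has modalities $\Box_x$ indexed by variables that range over agents. Padmanabha and Ramanujam [16] proved that its two variable fragment $\mathsf{TML}^2$, without equality and constants, is decidable. Yet its formulas are evaluated at triples (world, agent, agent), just as in $\mathsf{FOML}^2$. Their explanation is that every modality is tied to one of the two variables. Over constant domains, this can be read as a statement about commutation.

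- In $\mathsf{TML}^2$, the operator $\Box_x$ commutes with $\forall y$, but not with $\forall x$ or $\Box_y$. The commuting pairs form the path
$$\Pi:\qquad \Box_x \;-\; \forall y \;-\; \forall x \;-\; \Box_y .$$
- In $\mathsf{FOML}^2$, the operators $\Box,\forall x,\forall y$ form a triangle.
- Adding to $\mathsf{TML}^2$ a third variable, or a modality $\Box_c$ indexed by a constant, creates a triangle. Both extensions are undecidable [16, 17].

This suggests a question. *Do the commutation laws account for $\mathsf{TML}^2$, and which other patterns of commutation among boxes and quantifiers remain decidable?*

The answer is known for special patterns. Graphs without edges give fusions, which are in PSPACE [11]. Complete graphs on three or more vertices give logics that are neither decidable nor finitely axiomatizable, as Hirsch, Hodkinson and Kurucz showed [12]. Complete bipartite graphs correspond to products of two fusions, which are decidable and are axiomatized by the commutation laws [7, 6]. Among these, satisfiability is NEXPTIME-complete for $\mathsf K\times\mathsf{S5}$ and $\mathsf{S5}\times\mathsf{S5}$, and global consequence is undecidable for $\mathsf K\times\mathsf K$ [15]. Göller, Jung and Lohrey [8] proved that $\mathsf K\times\mathsf K$ and $\mathsf{S5}_2\times\mathsf K$ are nonelementary.

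Recently Kontchakov, Shkatov and Wolter [14] showed that, under a homogeneity condition, completeness and decidability survive gluing two logics along a shared S5 modality. This is the closest work on tree-like patterns. Gluing at a single modality cannot close a cycle, and to our knowledge even five S5 modalities commuting along a pentagon have not been treated.

In this paper we settle all finite graphs $\Gamma$ of K and S5 modalities, under the semantics in which every clique acts as a product. Let $\hat\Gamma$ be obtained by replacing every K vertex with two non-adjacent copies.

| Shortest cycle of $\hat\Gamma$ | Axiomatization | Satisfiability | Global consequence |
|---|---|---|---|
| none (but some edge) | commutation laws | NEXPTIME-complete | in 2-EXPTIME |
| length at least 4 | commutation laws | Tower-complete | undecidable |
| length 3 | no finite one | undecidable | undecidable |

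The last row follows directly from [12], and our contribution is the first two. For instance, a ring of $n\ge4$ S5 modalities, each commuting with its two neighbours, is decidable but nonelementary. Removing any one edge brings it down to NEXPTIME. The path $\Pi$ lies on the boundary: its logic is elementary, and ceases to be so when any edge is added.

We also show that the laws of $\Pi$, with the classical laws for variables, axiomatize $\mathsf{TML}^2$ over constant agent models. Omitting the Barcan formulas gives an axiomatization over increasing agent models. In both cases proofs need only two variables.

For the upper bounds we combine quasimodels [6] and the finite depth method [7] with an unravelling into Mazurkiewicz traces [4], modelled on graph products of groups [9]. Witnesses are chosen at random, as in [10]. For the lower bounds we interpret finite set theory with few variables, in the tradition of [20, 1]. The new point is that commutation around a cycle is enough for this, because a cycle stays connected when a vertex is removed.

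## 2 Syntax and semantics

**Definition 1 (Commutation graph).** A *commutation graph* $\Gamma$ is a finite simple graph whose vertex set $V$ is partitioned into a set $Q$ of *quantifiers* and a set $B$ of *boxes*. Its formulas are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[v]\varphi\qquad(v\in V).$$
We write $\langle v\rangle$ for $\neg[v]\neg$ and $\mathsf{md}(\varphi)$ for the modal depth, counting all operators.

The graph $\hat\Gamma$ has the vertices in $Q$ and two copies $b_0,b_1$ of each $b\in B$. Two of its vertices are adjacent if their originals are. All vertices of $\hat\Gamma$ count as quantifiers.

The *product* of frames $(W_v,S_v)_{v\in C}$ has domain $\prod_v W_v$. Its relation $R_v$ moves coordinate $v$ along $S_v$ and fixes the other coordinates.

**Definition 2 ($\Gamma$-frame).** A frame $(W,(R_v)_{v\in V})$ is a *$\Gamma$-frame* if $R_q$ is an equivalence for every $q\in Q$, and $(W,(R_v)_{v\in C})$ is isomorphic to a disjoint union of products for every clique $C$.

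Let $L(\Gamma)$ be the set of formulas valid in all $\Gamma$-frames, and $\mathrm{Sat}(\Gamma)$ the satisfiability problem. The problem $\mathrm{GSat}(\Gamma)$ asks, given $(\varphi,\gamma)$, whether some model on a $\Gamma$-frame makes $\varphi$ true somewhere and $\gamma$ true everywhere. We call this a *model of $(\varphi,\gamma)$*. It is the complement of the global consequence problem. The graph $\Gamma$ is always fixed. Tower-hardness is with respect to elementary reductions [18].

**Definition 3 (Commutation laws).** $\mathsf{Ax}(\Gamma)$ is the normal modal calculus with the S5 axioms for each quantifier and, for each ordered pair of adjacent vertices $u,v$, the axioms
$$[v][u]p\to[u][v]p,\qquad \langle u\rangle[v]p\to[v]\langle u\rangle p .$$
A *weak $\Gamma$-frame* is a frame in which each $R_q$ ($q\in Q$) is an equivalence and, for adjacent $u,v$:

- **(com)** if $wR_uw_1R_vw_2$, then $wR_vw_3R_uw_2$ for some $w_3$;
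- **(con)** if $wR_uw_1$ and $wR_vw_2$, then $w_1R_vw_3$ and $w_2R_uw_3$ for some $w_3$.

Every $\Gamma$-frame is a weak $\Gamma$-frame. By Sahlqvist's theorem [2], the axioms are canonical for these conditions, so $\mathsf{Ax}(\Gamma)$ is sound and complete for weak $\Gamma$-frames. If $q,r$ are adjacent quantifiers, then $R_q\circ R_r$ is an equivalence, and inside each of its classes every $R_q$-class meets every $R_r$-class.

**Lemma 4.** Let $\Gamma_0$ be an induced subgraph of $\Gamma$. A pair of $\Gamma_0$-formulas has a model on a $\Gamma_0$-frame iff it has one on a $\Gamma$-frame.

*Proof.* Reducts of $\Gamma$-frames are $\Gamma_0$-frames. Conversely, interpret each missing operator by the identity relation. On every clique this only adds one-point factors to the products. ∎

**Lemma 5.** If $\Gamma$ has a triangle, then $L(\Gamma)$ is undecidable and is not finitely axiomatizable as a normal modal logic.

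*Proof.* Let $\Gamma_0$ be the triangle. Every logic between $\mathsf K^3$ and $\mathsf{S5}^3$ is undecidable and not finitely axiomatizable [12], and $L(\Gamma_0)$ is such a logic. Undecidability transfers by Lemma 4.

Erasing the operators outside $\Gamma_0$ maps $L(\Gamma)$ onto $L(\Gamma_0)$, by the proof of Lemma 4. It also maps derivations to derivations. So a finite axiomatization of $L(\Gamma)$ would give one of $L(\Gamma_0)$. ∎

We now relate the path $\Pi$ to $\mathsf{TML}^2$. Formulas of $\mathsf{TML}^2$ are built from atoms $P(\bar z)$, with $\bar z$ a tuple over $\{x,y\}$, by Boolean connectives and $\forall x,\forall y,\Box_x,\Box_y$.

An *increasing agent model* [16] gives each world $w\in W$ a non-empty set $\delta(w)$ of agents and a relational structure on it. It gives each agent $a$ a relation $R_a$ on $W$, such that $wR_aw'$ implies $a\in\delta(w)\subseteq\delta(w')$. Quantifiers range over $\delta(w)$, and $\Box_z$ refers to $R_a$, where $a$ is the value of $z$. In a *constant agent model* all $\delta(w)$ equal one set $D$. The four operators then make $W\times D\times D$ a $\Pi$-frame.

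We identify formulas that differ only in the names of bound variables. Write $\varphi(z,z')$ for the result of substituting $z,z'\in\{x,y\}$ for $x,y$ without capture. It can again be written with two variables.

The calculus $\mathsf{TAx}$ has the $\mathsf{TML}^2$ instances of the axioms of $\mathsf{Ax}(\Pi)$, modus ponens, necessitation for the four operators, and the axioms
$$\varphi\to\forall z\,\varphi\ \ (z\text{ not free in }\varphi),\qquad \forall y\,\varphi\to\varphi(x,x),\qquad\forall x\,\varphi\to\varphi(y,y).$$
The calculus $\mathsf{TAx}^-$ omits the Barcan formulas $\forall y\Box_x\varphi\to\Box_x\forall y\varphi$ and $\forall x\Box_y\varphi\to\Box_y\forall x\varphi$.

Here and later we *choose at random* from non-empty subsets of a countable set. This means that we fix a distribution with full support, condition it on the subset, and make all choices independently. An element that is an option infinitely often is almost surely chosen infinitely often.

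**Theorem 6.** For $\mathsf{TML}^2$ without equality and constants, $\mathsf{TAx}$ is sound and complete over constant agent models, and $\mathsf{TAx}^-$ over increasing agent models.

*Proof.* Soundness is routine. In either calculus, theorems are closed under $\varphi\mapsto\varphi(y,x)$ by symmetry, and under $\varphi\mapsto\varphi(x,x)$ by necessitation and instantiation. Hence, if $\Delta$ is maximal consistent, so are
$$\Delta^*=\{\varphi\mid\varphi(y,x)\in\Delta\},\qquad \Delta^\circ=\{\varphi\mid\varphi(x,x)\in\Delta\}.$$
The canonical relations satisfy the frame conditions of the axioms present. They also have the following properties.

1. $\Delta R_{\forall y}\Delta'$ iff the two sets agree on formulas without free $y$, that is, iff $\Delta^\circ=\Delta'^\circ$. Also $(\Delta^\circ)^\circ=(\Delta^\circ)^*=\Delta^\circ$.
2. The involution $*$ exchanges $R_{\forall x}$ with $R_{\forall y}$, and $R_{\Box_x}$ with $R_{\Box_y}$. Hence $\Delta R_{\forall y}\Delta^\circ R_{\forall x}\Delta^*$.
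3. If $\Delta R_{\Box_x}\Delta'$, then $\Delta^\circ R_{\Box_x}\Delta'^\circ$.

Let $\varphi_0$ be consistent. Regard the canonical model as a structure with these relations and maps, and a unary predicate for each formula. Take a countable elementary substructure $M$ containing some $\Delta_0\ni\varphi_0$.

Let $D$ be countably infinite. A *row* is a map from $D$ onto an $R_{\forall y}$-class of $M$ that takes each value infinitely often. A *chart* is a map $g:D^2\to M$ such that each $g(b,\cdot)$ is a row, $g(c,b)=g(b,c)^*$, and $g(b,b)=g(b,c)^\circ$.

**Claim.** If $h$ is a row and $h(a)=h(a)^\circ$, then $h=g(a,\cdot)$ for some chart $g$.

Let $\ell_b$ be the $R_{\forall y}$-class of $h(b)^*$, so that $\ell_b^*$ is the $R_{\forall x}$-class of $h(b)$. By (2), these all lie in one class of $R_{\forall y}\circ R_{\forall x}$. Thus $\ell_b\cap\ell_c^*\neq\emptyset$ for all $b,c$.

Put $g(a,b)=h(b)$, $g(b,a)=h(b)^*$ and $g(b,b)=(h(b)^*)^\circ$. Order $D$ like $\mathbb N$. For $b<c$, both different from $a$, choose $g(b,c)\in\ell_b\cap\ell_c^*$ at random, and put $g(c,b)=g(b,c)^*$. If $\Delta\in\ell_b$, then its $R_{\forall x}$-class meets the image of $h$, so $\Delta\in\ell_c^*$ for infinitely many $c$. Hence almost surely every $g(b,\cdot)$ is a row. This proves the claim.

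We build a tree of worlds $w$, each with a chart $g_w$ on $\delta(w)$. The root gets a chart taking the value $\Delta_0$. Suppose $g_w(a,b)R_{\Box_x}\Delta'$, where we require $\Delta'=\Delta'^\circ$ if $a=b$. For each such triple $(a,b,\Delta')$ we create an $R_a$-successor $w'$, as follows.

Let $\ell$ be the image of $g_w(a,\cdot)$ and $\ell'$ the $R_{\forall y}$-class of $\Delta'$. By (con), each member of $\ell$ has an $R_{\Box_x}$-successor in $\ell'$. Put $h(b)=\Delta'$ and $h(a)=\Delta'^\circ$. For the other $c\in\delta(w)$, choose $h(c)\in\ell'$ at random among the successors of $g_w(a,c)$. Using (3), we get $g_w(a,c)R_{\Box_x}h(c)$ for all $c\in\delta(w)$.

With the Barcan formulas, each member of $\ell'$ has a predecessor in $\ell$, so $h$ is almost surely a row on $\delta(w)$. Without them, extend $h$ to a row by adding new agents. Let $\delta(w')$ be the domain of $h$, and obtain $g_{w'}$ from the claim.

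Declare an atom true at $w$ under $x\mapsto a,\ y\mapsto b$ iff it belongs to $g_w(a,b)$. The chart equations make this unambiguous. The same equivalence follows for all formulas by induction on length:

- For $\forall y$, use that $g_w(a,\cdot)$ is a row.
- For $\Box_x$, use the construction of successors. If $a=b$ and $\Box_x\psi\notin g_w(a,a)$, then some successor $\Delta'$ omits $\psi(x,x)$, so $\Delta'^\circ$ is a permitted successor omitting $\psi$.
- The cases of $\forall x$ and $\Box_y$ follow by exchanging the variables.

So $\varphi_0$ is satisfied at the root. ∎

## 3 Triangle-free graphs

From now on $\Gamma$ has no triangle.

### 3.1 Quasimodels

Fix $(\varphi,\gamma)$. Let $\Sigma$ be the set of their subformulas, and $m=|\Sigma|$. A *type* is a set $\tau\subseteq\Sigma$ that contains $\gamma$, respects $\neg$ and $\wedge$, and contains $\psi$ whenever it contains $[q]\psi$ with $q\in Q$.

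For a box $b$, write $\tau\rhd_b\tau'$ if $[b]\psi\in\tau$ always implies $\psi\in\tau'$. For a quantifier $q$, write $\tau\rhd_q\tau'$ if $\tau$ and $\tau'$ contain the same formulas $[q]\psi$.

**Definition 7 (Quasimodel).** A *quasimodel of depth* $d\le\omega$ consists of disjoint countable sets of states $S_i$ ($i\in\mathbb N$, $i\le d$) with $S_0=\{s_0\}$, a type $\mathrm{tp}(s)$ for each state, and relations ${\to_v}\subseteq\bigcup_i S_i\times S_{i+1}$, such that:

- **(Q1)** $\varphi\in\mathrm{tp}(s_0)$, and $s\to_vs'$ implies $\mathrm{tp}(s)\rhd_v\mathrm{tp}(s')$.
- **(Q2)** If $s\in S_i$, $i<d$ and $[v]\psi\in\Sigma\setminus\mathrm{tp}(s)$, then $s\to_vs'$ for some $s'$ with $\psi\notin\mathrm{tp}(s')$.
- **(Q3)** For adjacent $u,v$, the relations $\to_u,\to_v$ satisfy (com) and (con) from every $s\in S_i$ with $i+2\le d$.

Quantifiers, like boxes, move only forwards in a quasimodel. This is what lets us cut it off at a finite depth.

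**Lemma 8.** For triangle-free $\Gamma$, the following are equivalent:

- (a) $(\varphi,\gamma)$ has a model on a $\Gamma$-frame;
- (b) it has a model on a weak $\Gamma$-frame;
- (c) it has a quasimodel of depth $\omega$.

If $\gamma=\top$, they are also equivalent to:

- (d) it has a quasimodel of depth $\mathsf{md}(\varphi)$.

*Proof.* The implications (a)⇒(b) and (c)⇒(d) are immediate. For (b)⇒(c), take the model countable by the Löwenheim–Skolem theorem. Let $s_0$ be a point satisfying $\varphi$, let each later level be a copy of the model, and let $\to_v$ copy $R_v$.

It remains to turn a quasimodel of depth $d\in\{\mathsf{md}(\varphi),\omega\}$ into a model.

*Traces.* Take the alphabet $V\times\mathbb N$, and call $(v,i)$ a *$v$-letter*. Two letters commute if their vertices are adjacent. A *trace* is a word up to exchanges of consecutive commuting letters. Equivalently, it is a partially ordered set of letter occurrences. Its prefixes are the downward closed subsets, and its *last letters* are the maximal occurrences [4].

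For letters $a\ne c$, the letter $c$ is last in $ta$ iff it commutes with $a$ and is last in $t$. Last letters commute pairwise, so **a trace has at most two last letters**. This is the only use of triangle-freeness in the proof.

A trace is *reduced* if no word representing it has two consecutive $q$-letters for the same quantifier $q$. For reduced $t$, the trace $t(v,i)$ is reduced iff $v$ is a box or $t$ has no last $v$-letter. We then say that $v$ is *available* at $t$.

*Labelling traces by states.* We define a partial map $f$ on reduced traces of length at most $d$, with $f(t)\in S_{|t|}$, by induction on length. Put $f(\varepsilon)=s_0$. A state $s$ is a *candidate* for $t\ne\varepsilon$ if, for every factorization $t=t'(v,i)$, the value $f(t')$ is defined and $f(t')\to_vs$. Choose $f(t)$ at random among the candidates, and leave it undefined if there are none.

The domain of $f$ is prefix-closed. Suppose it contains $ta$ and $tc$, where $a,c$ commute and $|t|+2\le d$. Then $tac$ is reduced, and its last letters are exactly $a$ and $c$. So (con) provides a candidate, and $f(tac)$ is defined.

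**Claim.** Almost surely the following holds. If $|t|<d$, $v$ is available at $t$, and $f(t)\to_vs$, then $f(t(v,i))=s$ for infinitely many $i$.

There are countably many triples $(t,v,s)$, and we argue by induction on $|t|$. Condition on the choices made up to length $|t|$. It suffices to show that $s$ is a candidate for infinitely many $t(v,i)$.

This is clear if $(v,i)$ is the only last letter of $t(v,i)$. Otherwise $t=t'(u,j)$ with $u$ adjacent to $v$, and the last letters of $t(v,i)$ are exactly $(u,j)$ and $(v,i)$. By (com), there is $s'$ with $f(t')\to_vs'\to_us$. Since $v$ is available at $t'$, the induction hypothesis gives $f(t'(v,i))=s'$ for infinitely many $i$. For these $i$, the state $s$ is a candidate for $t(v,i)$. This proves the claim, and we fix an $f$ satisfying it.

*The frame.* Let $X$ consist of the reduced traces all of whose prefixes of length at most $d$ are in the domain of $f$. Then $X$ is prefix-closed, and
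$$ta,\ tc\in X\ \text{ and } a,c \text{ commute}\quad\Longrightarrow\quad tac\in X.\tag{1}$$
Indeed, a prefix of $tac$ is a prefix of $ta$, a prefix of $tc$, or of the form $t'ac$ with $t'a$ and $t'c$ prefixes of $ta$ and $tc$.

For a box $b$, let $R_b$ relate $t$ to all $t(b,i)\in X$. For a quantifier $q$, let $R_q$ relate two traces if they agree after deleting the last $q$-letter, where there is one.

Let $u,v$ be adjacent. Each $t\in X$ factors uniquely as $t_0\alpha\beta$, where $\alpha$ consists of $u$-letters, $\beta$ consists of $v$-letters, and $t_0$ has no last letter of either kind. By prefix-closure and (1), $t_0\alpha\beta\in X$ iff $t_0\alpha\in X$ and $t_0\beta\in X$. The relation $R_u$ acts on $\alpha$ alone, and $R_v$ on $\beta$ alone. So the traces with a given $t_0$ form a product, and $X$ is a $\Gamma$-frame.

*Truth.* Make $p$ true at $t$ if $f(t)$ is defined and $p\in\mathrm{tp}(f(t))$. We show by induction on $\psi\in\Sigma$ that, whenever $|t|+\mathsf{md}(\psi)\le d$,
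$$t\models\psi\iff\psi\in\mathrm{tp}(f(t)).$$
Only $[v]\psi$ needs an argument. If $v$ is a quantifier and $t$ has a last $v$-letter, let $t_0$ result from deleting it. Otherwise let $t_0=t$. By (Q1), the types of $f(t)$ and $f(t_0)$ agree on $[v]\psi$.

The $R_v$-successors of $t$ are the traces $t_0(v,i)\in X$, together with $t_0$ if $v\in Q$. They have length at most $|t|+1$, so the induction hypothesis applies to them. If $[v]\psi\in\mathrm{tp}(f(t_0))$, they all satisfy $\psi$, by (Q1) and the definition of a type. If not, (Q2) and the claim give one that falsifies $\psi$.

Thus $\varepsilon\models\varphi$. If $d=\omega$, then $\gamma$ holds everywhere. ∎

**Theorem 9.** If $\Gamma$ is triangle-free, then $\mathsf{Ax}(\Gamma)$ axiomatizes $L(\Gamma)$, and $\mathrm{Sat}(\Gamma)$ is in Tower.

*Proof.* Completeness is the equivalence of (a) and (b).

Take a quasimodel of depth $d=\mathsf{md}(\varphi)$. Working from level $d$ down to level $0$, merge states of the same level that have the same type and, for each $v$, the same merged $\to_v$-successors. An arrow from a merged state lifts to an arrow from each of its members, so (Q1)–(Q3) are preserved.

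Now $|S_d|\le2^m$ and $|S_i|\le2^{m+|V|\cdot|S_{i+1}|}$. It suffices to search all quasimodels within these bounds. ∎

### 3.2 Forests

The graph $\hat\Gamma$ is a forest iff $\Gamma$ is a forest, no two boxes are adjacent, and each box has at most one neighbour.

**Theorem 10.** If $\hat\Gamma$ is a forest, then $\mathrm{Sat}(\Gamma)$ is in NEXPTIME and $\mathrm{GSat}(\Gamma)$ is in 2-EXPTIME.

*Proof.* Add a new quantifier and join it to one vertex of each component, choosing a quantifier whenever the component has one. By Lemma 4, we may therefore assume that $Q$ spans a tree and that each box is a leaf attached to a quantifier. In this proof, *edge* means an edge of the tree on $Q$.

A *$q$-line* is a non-empty set $T$ of types such that, for $\tau\in T$ and $[q]\psi\in\Sigma$, we have $[q]\psi\in\tau$ iff every member of $T$ contains $\psi$. Write $T\rhd_bT'$ if every member of $T$ has a $\rhd_b$-successor in $T'$ and every member of $T'$ has a $\rhd_b$-predecessor in $T$.

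Suppose we are given a set $\mathcal L_q$ of $q$-lines for each $q\in Q$. For an edge $qr$, a *$qr$-plane* $G$ consists of families $G_q\subseteq\mathcal L_q$ and $G_r\subseteq\mathcal L_r$, each of size at most $2^m+1$, such that $\bigcup G_q=\bigcup G_r$ and every member of $G_q$ meets every member of $G_r$. We call $(\mathcal L_q)_{q\in Q}$ a *line system* if, for every $q$ and every $T\in\mathcal L_q$:

- **(L1)** For each edge $qr$, there is a $qr$-plane $G$ with $T\in G_q$.
- **(L2)** For each box $b$ attached to $q$, each $\tau\in T$ and each $[b]\psi\in\Sigma\setminus\tau$, there are $\tau'\in T'\in\mathcal L_q$ with $T\rhd_bT'$, $\tau\rhd_b\tau'$ and $\psi\notin\tau'$.

The system *realizes* $\varphi$ if some type on one of its lines contains $\varphi$.

*From a model to a line system.* Given a model of $(\varphi,\gamma)$, let $\mathcal L_q$ consist of the sets of types realized in the $R_q$-classes. For (L1), take an $R_q$-class realizing $T$. In the surrounding class of $R_q\circ R_r$, pick one point of each realized type. The lines through these points, together with $T$, form a plane. Condition (L2) follows from (com) and (con). This system realizes $\varphi$.

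*From a line system to a quasimodel.* Take a line system realizing $\varphi$. For each $T\in\mathcal L_q$, fix planes $G(T,q,r)$ witnessing (L1). Fix also sets $N_b(T)$ of at most $m2^m$ lines $T'$ with $T\rhd_bT'$, witnessing (L2).

A *state* consists of a type $\tau$, a line $T_q\in\mathcal L_q$ containing $\tau$ for each $q$, and, for each edge $qr$, a plane $G^{qr}$ with $T_q\in G^{qr}_q$ and $T_r\in G^{qr}_r$. It is *standard* at the directed edge $(q,r)$ if $G^{qr}=G(T_q,q,r)$. It is *$q$-standard* if it is standard at all edges, directed away from $q$.

States can be completed as follows.

> (∗) Suppose we are given $\tau\in T_q\in\mathcal L_q$ and, at each edge incident to $q$, a plane containing $T_q$. For one neighbour $r$ we may also be given $T_r\in G^{qr}_r$ with $\tau\in T_r$. These data extend to a state that is standard at all other edges, directed away from $q$.

Indeed, walk outwards from $q$, taking the standard plane at each new edge and a line through $\tau$ in that plane at each new vertex. Since $Q$ is a tree, no vertex is visited twice.

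Define the arrows as follows.

- $s\to_qs'$ if $s'$ has the same line at $q$ and the same planes at the edges incident to $q$, and is standard at all other edges, directed away from $q$.
- For a box $b$ attached to $q$: $s\to_bs'$ if $T'_q\in N_b(T_q)$, $\tau\rhd_b\tau'$, and $s'$ is $q$-standard.

By (∗), there is a state $s_0$ whose type contains $\varphi$. Let $S_i$ be a copy of the set of states reachable from $s_0$ in exactly $i$ steps. Condition (Q1) is clear, and (Q2) follows from (∗), the definition of a line and (L2). We check (Q3), writing $\tau^i,T^i_q$ for the components of $s^i$.

Let $qr$ be an edge. Call a state *$qr$-standard* if it is standard at all other edges, directed away from $qr$. The definition of the arrows gives two facts.

- If $s\to_qs'\to_rs''$, then $s''$ is $qr$-standard.
- If $s\to_rs'$, and $s''$ is $qr$-standard with the same $T_q$ and $G^{qr}$ as $s'$, then $s'\to_qs''$.

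Moves along $q$ and $r$ preserve the plane $G^{qr}$, so the intersections below are non-empty. If $s\to_qs^1\to_rs^2$, use (∗) to find $s\to_rs^3$ with $\tau^3\in T_r\cap T^2_q$ and $T^3_q=T^2_q$. The two facts give $s^3\to_qs^2$. If $s\to_qs^1$ and $s\to_rs^2$, find $s^1\to_rs^3$ with $\tau^3\in T^1_r\cap T^2_q$ and $T^3_q=T^2_q$. The two facts give $s^2\to_qs^3$.

Now let $b$ be attached to $q$. In each case below we have $T_q\rhd_bT^2_q$, which supplies the type $\tau^3$.

- If $s\to_qs^1\to_bs^2$, take a $q$-standard $s^3$ with $T^3_q=T^2_q$ and $\tau\rhd_b\tau^3$. Then $s\to_bs^3\to_qs^2$.
- If $s\to_bs^1\to_qs^2$, then $s^2$ is $q$-standard. Take $s\to_qs^3$ with $\tau^3\rhd_b\tau^2$. Then $s^3\to_bs^2$.
- If $s\to_qs^1$ and $s\to_bs^2$, take a $q$-standard $s^3$ with $T^3_q=T^2_q$ and $\tau^1\rhd_b\tau^3$. Then $s^1\to_bs^3$ and $s^2\to_qs^3$.

*Algorithms.* A successor of a state is determined by its type and by $|Q|$ successive choices of a line, each among $2^{O(m)}$ options. Thus $|S_i|\le2^{O(mi)}$. For $\mathrm{Sat}(\Gamma)$, guess and check a quasimodel of depth $\mathsf{md}(\varphi)$ and size $2^{O(m^2)}$. This is correct by Lemma 8.

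By the same lemma, $(\varphi,\gamma)$ has a model iff some line system realizes $\varphi$. To compute the greatest line system, start from all lines and repeatedly delete those violating (L1) or (L2). There are doubly exponentially many lines and planes, so this takes doubly exponential time. ∎

### 3.3 Cycles

Let $C_n$, for $n\ge4$, be the cycle whose vertices are the quantifiers $i\in\mathbb Z_n$, with $i$ adjacent to $i\pm1$. We show that a single formula makes these operators behave like $n$ quantifiers over hereditarily finite sets.

Put $H_0=\emptyset$, $H_{k+1}=\mathcal P(H_k)$ and $H=\bigcup_kH_k$. We use propositions $e_{il}$ for $i\ne l$, and $d_{ij}=d_{ji}$ for adjacent $i,j$. The *standard model* has domain $H^n$, and its relation $R_i$ changes coordinate $i$ arbitrarily. At $(a_0,\dots,a_{n-1})$, the proposition $e_{il}$ means $a_i\in a_l$, and $d_{ij}$ means $a_i=a_j$. This model is based on a $C_n$-frame.

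Let $\theta$ be the conjunction of the following formulas. In (A1)–(A3), $i,j$ are adjacent and $l\notin\{i,j\}$. In (A4) and (A5), $l$ is arbitrary.

- **(A1)** $e_{jl}\to[i]e_{jl}$
- **(A2)** $e_{il}\leftrightarrow\langle j\rangle(d_{ij}\wedge e_{jl})$
- **(A3)** $d_{ij}\leftrightarrow[l]\,(e_{li}\leftrightarrow e_{lj})$
- **(A4)** $\langle l\rangle[l+1]\neg e_{l+1,l}$
- **(A5)** $\langle l\rangle[l+2]\big(e_{l+2,l}\leftrightarrow(e_{l+2,l-1}\vee d_{l+2,l+1})\big)$

The last three express extensionality, the empty set and adjunction of an element. The formula $\theta$ holds everywhere in the standard model.

For $a\in H$ and $i\neq l$, define by recursion
$$\chi^{l,i}_a=[i]\Big(e_{il}\leftrightarrow\bigvee_{b\in a}\chi^i_b\Big),\qquad\chi^l_a=\chi^{l,l+1}_a .$$
The first formula says that coordinate $l$ holds $a$, as seen through coordinate $i$. Define also
$$\rho^l_0=\bot,\qquad\rho^l_{k+1}=[l+1]\,(e_{l+1,l}\to\rho^{l+1}_k).$$
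In the standard model, $\rho^l_k$ means $a_l\in H_k$.

Now consider any model on a weak $C_n$-frame. A point is *$N$-safe* if $\theta$ holds at all points within $N$ steps of it. A formula is *$i$-invariant at $w$* if its truth value is constant on the $R_i$-class of $w$. By (com):

> (Inv) Let $i,j$ be adjacent. If $\alpha$ is $i$-invariant at every point of the $R_j$-class of $w$, then $[j]\alpha$ and $\langle j\rangle\alpha$ are $i$-invariant at $w$.

**Lemma 11.** At every $24k$-safe point, the following hold for all $l$ and all $a,a'\in H_k$.

1. $\chi^{l,i}_a\leftrightarrow\chi^l_a$, for all $i\ne l$.
2. $\chi^l_a$ is $i$-invariant, for all $i\ne l$.
3. $\chi^l_a\to(d_{lj}\leftrightarrow\chi^j_a)$, for $j$ adjacent to $l$.
4. $\langle l\rangle\chi^l_a$.
5. $\neg(\chi^l_a\wedge\chi^l_{a'})$, if $a\ne a'$.
6. $\rho^l_k\to\bigvee_{b\in H_k}\chi^l_b$.

Item 2 is the main point, since it covers those $i$ that do not commute with $l$.

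*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write IH1–IH6 for the statements about $H_k$. We prove the items for $H_{k+1}$ in order, at a point $w$. Each proof uses $\theta$, the induction hypothesis and earlier items only within four steps of $w$. So item $h$ holds at all $(24k+4h)$-safe points, which suffices.

For $b\in H_k$, adjacent $i,j$ and any $\alpha$, IH3 and IH2 give
$$\langle j\rangle(d_{ij}\wedge\chi^j_b\wedge\alpha)\ \leftrightarrow\ \chi^i_b\wedge\langle j\rangle(\chi^j_b\wedge\alpha).\tag{2}$$

*Item 1.* The graph $C_n-l$ is connected. So it suffices to prove $\chi^{l,j}_a\to\chi^{l,i}_a$ for adjacent $i,j$ different from $l$. Let $w\models\chi^{l,j}_a$ and $wR_iw'$. By (A1), IH2 and (Inv), $w'\models\chi^{l,j}_a$. Hence at $w'$,
$$e_{il}\iff\langle j\rangle(d_{ij}\wedge e_{jl})\iff\bigvee_{b\in a}\langle j\rangle(d_{ij}\wedge\chi^j_b)\iff\bigvee_{b\in a}\chi^i_b .$$
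The first step is (A2), and the last is (2) with IH4. Thus $w\models\chi^{l,i}_a$.

*Item 2.* The formula $\chi^{l,i}_a$ begins with $[i]$, so it is $i$-invariant. Apply item 1 throughout the $R_i$-class of $w$.

*Item 3.* Pick $i\notin\{l,j\}$. By (A3), $d_{lj}$ is equivalent to $[i]\,(e_{il}\leftrightarrow e_{ij})$. Given $\chi^{l,i}_a$, this is equivalent to $\chi^{j,i}_a$. Now apply item 1.

*Item 4.* We keep $w$ fixed and use induction on the number of elements of $a$, for all $l$ at once. The case $a=\emptyset$ is (A4). Let $a=a'\cup\{b\}$ with $b\notin a'$. The inner hypothesis, IH4 and (A5) give a path
$$w\;R_{l-1}\;w_1\;R_{l+1}\;w_2\;R_l\;w_3$$
with $w_1\models\chi^{l-1}_{a'}$, with $w_2\models\chi^{l+1}_b$, and with $w_3$ a witness for the diamond in (A5).

The vertices $l-1,l,l+1,l+2$ are distinct. So by item 2, both $\chi^{l-1}_{a'}$ and $\chi^{l+1}_b$ hold throughout the $R_{l+2}$-class of $w_3$. On that class, items 1 and 3 give
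$$e_{l+2,l-1}\leftrightarrow\bigvee_{c\in a'}\chi^{l+2}_c,\qquad d_{l+2,l+1}\leftrightarrow\chi^{l+2}_b .$$
Therefore $w_3\models\chi^{l,l+2}_a$, and so $w_3\models\chi^l_a$. Two applications of (com) give a path $wR_lw'R_{l-1}w''R_{l+1}w_3$. By item 2, $w'\models\chi^l_a$.

*Item 5.* Suppose both formulas hold at $w$, with $b\in a\setminus a'$, say. By IH4, some $R_{l+1}$-successor satisfies $\chi^{l+1}_b$. It then satisfies $e_{l+1,l}$, and hence $\chi^{l+1}_{b'}$ for some $b'\in a'$. This contradicts IH5.

*Item 6.* Let $j=l+1$ and $i=l+2$, and suppose $w\models\rho^l_{k+1}$. By IH6,
$$w\models[j]\Big(e_{jl}\to\bigvee_{b\in H_k}\chi^j_b\Big).$$
Let $a=\{b\in H_k\mid w\models\langle j\rangle(\chi^j_b\wedge e_{jl})\}$. The displayed formula and the formulas defining $a$ are $i$-invariant at $w$, by (A1), IH2 and (Inv). So on the $R_i$-class of $w$, (A2) and (2) give
$$e_{il}\iff\bigvee_{b\in H_k}\langle j\rangle(d_{ij}\wedge\chi^j_b\wedge e_{jl})\iff\bigvee_{b\in a}\chi^i_b .$$
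Thus $w\models\chi^{l,i}_a$, and item 1 finishes the proof. ∎

A *bounded formula* in the variables $x_0,\dots,x_3$ is built from $\top$ and atoms $x_i\in x_l$ by Boolean connectives and quantifiers $\exists x_i\in x_l$, always with $i\ne l$. Its translation $\delta^\sharp$ replaces each atom $x_i\in x_l$ by $e_{il}$, and $\exists x_i\in x_l\ \beta$ by $\langle i\rangle(e_{il}\wedge\beta^\sharp)$.

**Lemma 12.** Let $\delta$ be bounded and let $w$ be $(24k+|\delta|)$-safe. Suppose that $w\models\chi^l_{a_l}$, with $a_l\in H_k$, for each free variable $x_l$ of $\delta$. Then $w\models\delta^\sharp$ iff $(H,\in)\models\delta[\bar a]$.

*Proof.* We use induction on $\delta$ and the items of Lemma 11. By item 1 and reflexivity, $e_{il}$ holds at $w$ iff $\chi^i_b$ does for some $b\in a_l$. By item 5, this means $a_i\in a_l$.

For $\exists x_i\in x_l$, consider the $R_i$-class of $w$. The formulas $\chi^j_{a_j}$ for the free variables hold throughout it, by item 2. On this class, $e_{il}$ holds exactly at the points satisfying $\chi^i_b$ for some $b\in a_l$, by item 1. Every such $b$ occurs, by item 4. Now apply the induction hypothesis. ∎

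**Lemma 13.** Let $\psi$ be a three variable first order sentence over binary predicates $E_1,\dots,E_r$. One can compute in polynomial time a bounded formula $\delta(x_0)$ such that:

- if some $X\in H$ satisfies $\delta$, then $\psi$ has a finite model;
- if $\psi$ has a model with at most $|H_k|$ elements, then some $X\in H_{k+2r+5}$ satisfies $\delta$.

*Proof.* Write $a\in^1p$ for $a\in p$, and $a\in^{g+1}p$ for $\exists z\in p\,(a\in^gz)$. A set $X$ codes the structure with universe $\{a\in X\mid\emptyset\in a\}$ in which
$$E_h(a,b)\iff\exists p\in X\,(a\in^{2h}p\ \wedge\ b\in^{2h+1}p).$$
Let $\delta(X)$ say that this structure is non-empty and satisfies $\psi$, with equality expressed by mutual inclusion. All its quantifiers are bounded. No subformula has more than four free variables, so after renaming it uses only $x_0,\dots,x_3$. The first assertion is clear.

For the second, represent the elements of the model by distinct sets $\{\emptyset,\{c\},H_{k+1}\}$ with $c\in H_k$. These all have rank $k+2$. Write $\{a\}_g$ for the $g$-fold singleton of $a$. Let $X$ contain the representatives and, for each fact $E_h(a,b)$, the set $p=\{a\}_{2h}\cup\{b\}_{2h+1}$.

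Such a $p$ does not contain $\emptyset$. By comparing ranks, a representative $a'$ satisfies $a'\in^gp$ only if $(a',g)$ is $(a,2h)$ or $(b,2h+1)$. Also no representative lies below another. So $X$ codes the given model, and its rank is at most $k+2r+4$. ∎

**Lemma 14.** For $n\ge4$, $\mathrm{Sat}(C_n)$ is Tower-hard and $\mathrm{GSat}(C_n)$ is undecidable.

*Proof.* We treat a unary predicate as the diagonal of a binary one.

Satisfiability of three variable sentences over finite words is Tower-hard, since non-emptiness of star-free expressions is [19, 18], and these translate into three variable sentences. Let $\psi$ be such a sentence, conjoined with the axioms of a linear order. By the usual translation into automata, if $\psi$ has a finite model, it has one of size at most $|H_k|$, where $k=O(|\psi|)$. Take $\delta$ from Lemma 13, put $k'=k+2r+5$, and consider
$$\rho^0_{k'}\ \wedge\ \delta^\sharp\ \wedge\ \big([0][1]\cdots[n-1]\big)^{24k'+|\delta|}\,\theta .$$
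If $\psi$ has a finite model, this formula is satisfied in the standard model. Conversely, a point satisfying it is $(24k'+|\delta|)$-safe, since all relations are reflexive. By Lemma 11(6), the point satisfies $\chi^0_X$ for some $X\in H_{k'}$. By Lemmas 12 and 13, $\psi$ has a finite model.

Finite satisfiability of arbitrary three variable sentences $\psi$ over unary and binary predicates is undecidable [3]. If $\psi$ has no finite model, then $\theta\wedge\neg\delta^\sharp$ holds everywhere in the standard model. If it has one, take $X\in H$ satisfying $\delta$. By Lemma 11(4), any model in which $\theta$ holds everywhere has a point satisfying $\chi^0_X$. That point satisfies $\delta^\sharp$ by Lemma 12. Thus $(\top,\ \theta\wedge\neg\delta^\sharp)$ has a model iff $\psi$ has no finite model. ∎

It remains to show that one box can do the work of two quantifiers.

**Lemma 15.** For triangle-free $\Gamma$, there are elementary reductions from $\mathrm{Sat}(\hat\Gamma)$ to $\mathrm{Sat}(\Gamma)$ and from $\mathrm{GSat}(\hat\Gamma)$ to $\mathrm{GSat}(\Gamma)$.

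*Proof.* The graph $\hat\Gamma$ is also triangle-free, so Lemma 8 applies to both. Given $(\varphi,\gamma)$ over $\hat\Gamma$, take new propositions $p_\psi$ for $\psi\in\Sigma$, and markers $c_b$ for $b\in B$. Define
$$\boxdot_q\alpha=[q]\alpha,\qquad\boxdot_{b_1}\alpha=[b]\,(c_b\to\alpha),\qquad\boxdot_{b_0}\alpha=[b]\,(\neg c_b\to\alpha).$$
Let $\eta$ be the conjunction of:

- a Boolean formula saying that the $\psi$ for which $p_\psi$ holds form a type;
- $p_{[v]\psi}\leftrightarrow\boxdot_vp_\psi$, and $\lambda\to\boxdot_v\lambda$ for $\lambda\in\{p_{[v]\psi},\neg p_{[v]\psi}\}$, for each $[v]\psi\in\Sigma$;
- $\lambda\to[u]\lambda$ for $\lambda\in\{c_b,\neg c_b\}$, for each $b\in B$ and each $u$ adjacent to $b$.

The global instance is $(p_\varphi,\eta)$. The local instance, where $\gamma=\top$, says that $p_\varphi$ holds and that $\eta$ holds within $\mathsf{md}(\varphi)$ steps.

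Suppose $(\varphi,\gamma)$ has a model with domain $W$. On $W\times\{0,1\}^B$, let $R_q$ act on the first coordinate only. Let $(w,\epsilon)R_b(w',\epsilon')$ hold if $\epsilon'$ agrees with $\epsilon$ outside $b$ and $wR_{b_j}w'$ for $j=\epsilon'(b)$. This is a weak $\Gamma$-frame. Let $c_b$ mean $\epsilon(b)=1$, and let $p_\psi$ mean $w\models\psi$. Then $\eta$ holds everywhere and $p_\varphi$ somewhere, and Lemma 8 gives a model on a $\Gamma$-frame.

Conversely, take a model of the new instance. Let $S_i$ be a copy of the set of points reachable in exactly $i$ steps from the initial point, and read types off the $p_\psi$. Let $\to_q$ copy $R_q$. Let $\to_{b_1}$ and $\to_{b_0}$ copy the $R_b$-steps into points where $c_b$ is true and false, respectively.

The first two groups of conjuncts give (Q1) and (Q2). By the third, in every square given by (com) or (con), opposite $R_b$-steps end at points with the same value of $c_b$. This gives (Q3). We obtain a $\hat\Gamma$-quasimodel of the depth required by Lemma 8. ∎

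**Theorem 16.** Let $\Gamma$ be any commutation graph.

1. If $\Gamma$ has a triangle, then $\mathrm{Sat}(\Gamma)$ and $\mathrm{GSat}(\Gamma)$ are undecidable, and $L(\Gamma)$ is not finitely axiomatizable. Otherwise $\mathsf{Ax}(\Gamma)$ axiomatizes $L(\Gamma)$.
2. If $\Gamma$ has no triangle and $\hat\Gamma$ has a cycle, then $\mathrm{Sat}(\Gamma)$ is Tower-complete and $\mathrm{GSat}(\Gamma)$ is undecidable.
3. If $\hat\Gamma$ is a forest with at least one edge, then $\mathrm{Sat}(\Gamma)$ is NEXPTIME-complete and $\mathrm{GSat}(\Gamma)$ is in 2-EXPTIME.

*Proof.* Part 1 is Lemma 5 and Theorem 9.

In part 2, a shortest cycle of $\hat\Gamma$ is an induced $C_n$ with $n\geq4$. The lower bounds follow from Lemmas 14, 4 and 15, and the upper bound from Theorem 9.

In part 3, the upper bounds are Theorem 10. The logic of an edge lies between $\mathsf K\times\mathsf K$ and $\mathsf{S5}\times\mathsf{S5}$, and satisfiability is NEXPTIME-hard for every such logic [15]. Apply Lemma 4. ∎

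**Corollary 17.** $\mathrm{Sat}(\Pi)$ is NEXPTIME-complete. Adding the edge between $\Box_x$ and $\Box_y$ makes it Tower-complete. Adding either of the other two missing edges makes it undecidable.

### 3.4 Example

The graph $\Pi^+$, obtained by joining $\Box_x$ to $\Box_y$, describes a term modal logic of independent clients and servers. Consider constant agent models whose agents are partitioned into non-empty sets $D_1$ of clients and $D_2$ of servers. Require that $R_a$ and $R_b$ satisfy (com) and (con), in both orders, for every client $a$ and server $b$. Let $x$ range over clients and $y$ over servers, and let atoms have the form $P(x,y)$. Formulas of this logic are just $\Pi^+$-formulas.

We claim that satisfiability in these models is $\mathrm{Sat}(\Pi^+)$, and hence is decidable and Tower-complete. In one direction, $W\times D_1\times D_2$ is a weak $\Pi^+$-frame, and Lemma 8 applies.

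For the other, start from a $\Pi^+$-model and follow (b)⇒(c)⇒(a) in the proof of Lemma 8. Each of $\forall x,\Box_x$ is adjacent to each of $\forall y,\Box_y$. So by (1), the resulting frame is a product $X_1\times X_2$, where $X_1$ consists of words of $\forall x$-letters and $\Box_x$-letters. By the claim in that proof, each $R_{\forall x}$-class of $X_1$ is countably infinite.

Only the shortest word of a class can have an $R_{\Box_x}$-predecessor, and it has at most one. So, by induction on the length of that word, we can enumerate each class by $\mathbb N$ in such a way that $R_{\Box_x}$ preserves the numbers. Taking classes as worlds and numbers as clients presents $X_1$ as $W_1\times D_1$. In the same way $X_2$ is $W_2\times D_2$. Let clients act on the first coordinate of $W_1\times W_2$ and servers on the second. This is the required model.

## 4 Discussion

For K and S5 modalities, with cliques acting as products, triangles are the only obstruction to decidability. Cycles of $\hat\Gamma$ are the only obstruction to elementary complexity. By Theorem 6, constant agent $\mathsf{TML}^2$ adds to the laws of its path only the classical laws for variables. These do contribute validities, such as $\forall x\Box_x\bot\leftrightarrow\forall y\Box_y\bot$. Theorem 16 concerns languages without substitution of variables, so it complements the decidability theorem of [16] and does not replace it.

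Three questions remain open here. First, our edges express full commutation. Increasing agent models satisfy only one half of (com), and we have not classified graphs with such one-way edges. Second, when $\Gamma$ has a triangle, $\mathsf{Ax}(\Gamma)$ is strictly weaker than $L(\Gamma)$, and Lemma 5 says nothing about its decidability. Third, one may allow vertices labelled K4 or S4. A transitive modality cannot be cut off at the modal depth, so a different bound on quasimodels would be needed.
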